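# A short proof of convergence to ε-global minimizers for an Augmented Lagrangian method with variable lower-level constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Floudas and Martínez introduced an Augmented Lagrangian method with bounded multiplier estimates in which the $k$-th subproblem is solved to $\varepsilon_k$-global optimality, with $\varepsilon_k\to\varepsilon$. For problems with continuous data, a closed lower-level set and a global minimizer, they proved that every limit point of the iterates is feasible and $\varepsilon$-globally optimal. We give a short, self-contained proof of this theorem under the original hypotheses. Both conclusions are read from one inequality, with no separate analyses for bounded and unbounded penalty parameters. When the objective function is bounded below on the lower-level set, the same inequality shows that only $O(\log^2(1/\delta))$ iterates violate the constraints by more than $\delta$, as $\delta\to0$.

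**Key words:** global optimization, Augmented Lagrangians, safeguarded multipliers, nonlinear programming, convergence.

## 1 Introduction

Augmented Lagrangian methods [9, 12, 13] reduce a constrained optimization problem to a sequence of problems with simpler constraints. Birgin, Floudas and Martínez [4] adapted the safeguarded method of [1] to global optimization. Their main result has two parts: limit points are feasible [4, Theorem 1], and they are $\varepsilon$-global minimizers [4, Theorem 2]. It requires no differentiability, convexity, compactness or constraint qualification.

Versions of this result have since been proved for possibly infeasible problems [5, 7], in Banach spaces [10, 11], for composite problems [8], and with safeguards that are allowed to grow [3]. The simplest proofs known to us are those of Kanzow, Steck and Wachsmuth [11, Theorem 4.2] and of Birgin, De Marchi and Mehlitz [3, Theorems 3.3 and 3.5], whose optimality argument is adapted from [8]. Like the original, they have four branches. Feasibility is proved once for bounded and once for unbounded penalty parameters, and then the same is done for optimality.

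In this work, we replace the four branches by a single argument. Comparing an iterate with a solution gives a quadratic inequality for the residual that the algorithm monitors. The quadratic term forces the residual to zero. The linear term, which then vanishes, bounds the excess in the objective function.

The ingredients are known. The expansion of the Augmented Lagrangian in terms of the residual is classical; see Rockafellar [13] and Bertsekas [2, Section 3.1]. For equality constraints and penalty parameters that tend to infinity, the comparison with feasible points is the argument of [2, Proposition 2.1]. The closest earlier work is [3], where our inequality (5) is displayed inside one of the four branches. The vanishing of the residual along convergent subsequences appears in [3, 10], and computable bounds on the optimality gap appear in [7]. Our contribution is the observation that (5) and the penalty update prove the whole theorem directly.

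Section 2 recalls the algorithm. Section 3 contains the proof and compares it with the earlier ones. Section 4 gives a quantitative consequence for objective functions that are bounded below. Section 5 contains closing comments.

**Notation.** Maxima and inequalities between vectors are taken componentwise, and $v_+=\max\{0,v\}$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, sum and maximum norms.

## 2 The algorithm

We work in the setting of [4]. Given continuous functions $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^p$ and a closed set $\Omega\subset\mathbb R^n$, consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0,\quad x\in\Omega. \tag{1}$$

**Assumption 1.** Problem (1) has a global minimizer $z$, which is fixed throughout.

An *$\varepsilon$-global minimizer* of (1) is a feasible point $x$ with $f(x)\le f(z)+\varepsilon$. For $\rho>0$, $\lambda\in\mathbb R^m$ and $\mu\in\mathbb R^p_+$, the Augmented Lagrangian is

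$$L_\rho(x,\lambda,\mu)=f(x)+\frac{\rho}{2}\left[\left\|h(x)+\frac{\lambda}{\rho}\right\|^2+\left\|\left(g(x)+\frac{\mu}{\rho}\right)_+\right\|^2\right]. \tag{2}$$

The following is Algorithm 2.1 of [4], written with the abbreviations $y^k$ and $r^k$.

**Algorithm 2.1**

The parameters are $\gamma>1$, $\tau\in(0,1)$, $\rho_1>0$, a bounded box $Y=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$, and tolerances $\varepsilon_k\ge0$ that converge to $\varepsilon\ge0$. Start with $k=1$ and any $y^1=(\lambda^1,\mu^1)\in Y$.

**Step 1.** Choose a closed set $P_k\subset\mathbb R^n$ that contains $z$, and compute $x^k\in\Omega\cap P_k$ satisfying

$$L_{\rho_k}(x^k,\lambda^k,\mu^k)\le L_{\rho_k}(x,\lambda^k,\mu^k)+\varepsilon_k\quad\text{for all }x\in\Omega\cap P_k. \tag{3}$$

**Step 2.** Form $V^k=\max\{g(x^k),-\mu^k/\rho_k\}$ and the *residual* $r^k=(h(x^k),V^k)$. Set $\rho_{k+1}=\rho_k$ if $k=1$ or

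$$\|r^k\|_\infty\le\tau\|r^{k-1}\|_\infty, \tag{4}$$

and set $\rho_{k+1}=\gamma\rho_k$ otherwise.

**Step 3.** Choose any $y^{k+1}=(\lambda^{k+1},\mu^{k+1})\in Y$, increase $k$ by one, and return to Step 1.

## 3 Convergence to ε-global minimizers

As in [4], we suppose that Step 1 can always be carried out, so that the algorithm generates an infinite sequence $\{x^k\}$. The next statement comprises Theorems 1 and 2 of [4].

**Theorem 1.** *Let $f,h,g$ be continuous, let $\Omega$ be closed, and let Assumption 1 hold. Then every limit point $x^*$ of a sequence generated by Algorithm 2.1 is feasible and satisfies $f(x^*)\le f(z)+\varepsilon$.*

*Proof.* By the definition of $V^k$, we have $(g(x^k)+\mu^k/\rho_k)_+=V^k+\mu^k/\rho_k$. Since $z$ is feasible and $\mu^k\ge0$, we have $h(z)=0$ and $0\le(g(z)+\mu^k/\rho_k)_+\le\mu^k/\rho_k$. Hence (3) with $x=z$ gives

$$f(x^k)+\frac{\rho_k}{2}\left\|r^k+\frac{y^k}{\rho_k}\right\|^2\le f(z)+\frac{\rho_k}{2}\left\|\frac{y^k}{\rho_k}\right\|^2+\varepsilon_k,$$

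that is,

$$f(x^k)+(y^k)^Tr^k+\frac{\rho_k}{2}\|r^k\|^2\le f(z)+\varepsilon_k. \tag{5}$$

Let $K$ be an infinite set of indices with $\lim_{k\in K}x^k=x^*$, and let $M>0$ be an upper bound for $\|y^k\|$ and for $f(z)+\varepsilon_k-f(x^k)$, $k\in K$. We claim that $\lim_{k\in K}r^k=0$. If not, there is $\delta>0$ such that $\|r^k\|\ge\delta$ for infinitely many $k\in K$. For these $k$, dividing (5) by $\|r^k\|^2/2$ and using the Cauchy–Schwarz inequality, we get

$$\rho_k\le\frac{2M}{\|r^k\|}+\frac{2M}{\|r^k\|^2}\le\frac{2M}{\delta}+\frac{2M}{\delta^2}. \tag{6}$$

The penalty parameter never decreases, and each failure of (4) multiplies it by $\gamma>1$. So (4) fails only finitely many times. Since $\tau<1$, this implies $r^k\to0$, a contradiction. The claim is proved.

Now take limits for $k\in K$. From $x^k\in\Omega$, $h(x^k)\to0$ and $g(x^k)\le V^k\to0$, we see that $x^*$ is feasible. In (5), the quadratic term is nonnegative and $|(y^k)^Tr^k|\le M\|r^k\|\to0$. Therefore $f(x^*)\le f(z)+\varepsilon$. □

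**Remarks.**

1. The proofs in [3, 4, 11] keep their four branches when they are specialized to the setting of Theorem 1. They are organized as follows.

   | | $\{\rho_k\}$ bounded | $\rho_k\to\infty$ |
   |---|---|---|
   | Feasibility | Use the test (4). | Compare the shifted infeasibility measures at $x^k$ and at a second point, as the shifts $y^k/\rho_k$ vanish. |
   | Optimality | Pass to the limit in the penalty terms. | Discard the whole penalty term at $x^k$ and use $\lVert y^k\rVert^2/\rho_k\to0$. |

   In [4], the lower left branch also extracts a convergent subsequence of multipliers, separates active from inactive constraints, and proves complementarity in the limit. Those three steps were already removed in [3, 11].

2. Each of the two optimality arguments in the table depends on its own regime. Passing to the limit in $\rho_k\|r^k\|^2$ uses a bound on $\rho_k$. Discarding the whole shifted square leaves the error $\|y^k\|^2/(2\rho_k)$, which need not vanish when $\rho_k$ is bounded. We expand the square and discard only its quadratic part. The remaining error is at most $M\|r^k\|$, whatever the value of $\rho_k$.

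3. For feasibility, the limit analysis in the upper right branch is replaced by the bound (6), which is a rearrangement of the inequality already needed for optimality. Thus (3) is invoked once, the penalty update is invoked once, and no limit with $\rho_k\to\infty$ is computed.

4. This comparison concerns Theorem 1 only. The results of [3, 11] also cover situations that are not considered in [4] or here, such as infeasible problems, growing safeguards [3] and Banach spaces [11].

## 4 A quantitative consequence

Since (6) is explicit, the contradiction in the proof can be turned into a count. We multiply the number of possible penalty values by the number of iterations that can share one value. This device was used by Birgin and Martínez [6] to bound the number of iterations needed to reach approximate stationarity when $\Omega$ is a box.

**Theorem 2.** *In addition to the hypotheses of Theorem 1, let $f$ be bounded below on $\Omega$. Let $M\ge\rho_1$ be an upper bound for $\|y^k\|_1$ and for $f(z)+\varepsilon_k-f(x^k)$, $k\ge1$, and set $c=4M/\rho_1$. Then, for every $\delta\in(0,1]$, all but at most*

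$$\left(2+\frac{\log(c/\delta^2)}{\log\gamma}\right)\left(1+\frac{\log(c/\delta)}{\log(1/\tau)}\right) \tag{7}$$

*indices $k$ satisfy*

$$\|h(x^k)\|_\infty\le\delta,\qquad\|g(x^k)_+\|_\infty\le\delta,\qquad f(x^k)\le f(z)+\varepsilon_k+M\delta. \tag{8}$$

*Proof.* Inequality (5) holds for all $k$. Together with $g(x^k)\le V^k$, it gives (8) whenever $\|r^k\|_\infty\le\delta$. So it suffices to count the set $B=\{k:\|r^k\|_\infty>\delta\}$. By the choice of $M$, (6) holds for every $k\in B$.

For $k\in B$, (6) gives $\rho_{k+1}/\rho_1\le\gamma c/\delta^2$. Since $\rho_{k+1}/\rho_1$ is a nonnegative integer power of $\gamma$, the first factor in (7) bounds the number of values taken by $\rho_{k+1}$ on $B$.

Also, $\|r^k\|\le c$ for $k\in B$. Indeed, $c\ge1$, and if $\|r^k\|\ge1$ then (6) gives $\rho_1\le4M/\|r^k\|$. Suppose that $j<k$ belong to $B$ and $\rho_{j+1}=\rho_{k+1}$. Then (4) holds at iterations $j+1,\dots,k$, so

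$$\delta<\|r^k\|_\infty\le\tau^{k-j}\|r^j\|_\infty\le\tau^{k-j}c.$$

Hence $k-j<\log(c/\delta)/\log(1/\tau)$, and the second factor in (7) bounds the number of indices in $B$ that share a value of $\rho_{k+1}$. □

## 5 Final remarks

The convergence theorem of [4] rests on two facts. A residual that stays away from zero along a convergent subsequence bounds the penalty parameter, and a bounded penalty parameter drives the residual to zero. Feasibility and $\varepsilon$-optimality then follow in one passage to the limit.

The subproblem solver enters only through (3) at the single point $z$. This is why the lower-level sets $P_k$ may vary freely as long as they contain $z$. Accordingly, Theorem 2 counts outer iterations only and says nothing about the cost of solving the subproblems.

## References

[1] R. Andreani, E. G. Birgin, J. M. Martínez and M. L. Schuverdt, On Augmented Lagrangian methods with general lower-level constraints, *SIAM Journal on Optimization* 18, pp. 1286–1309, 2007.

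[2] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

[3] E. G. Birgin, A. De Marchi and P. Mehlitz, Elastically safeguarded augmented Lagrangian methods, arXiv:2607.02697, 2026.

[4] E. G. Birgin, C. A. Floudas and J. M. Martínez, Global minimization using an Augmented Lagrangian method with variable lower-level constraints, *Mathematical Programming* 125, pp. 139–162, 2010.

[5] E. G. Birgin and J. M. Martínez, *Practical Augmented Lagrangian Methods for Constrained Optimization*, SIAM, Philadelphia, 2014.

[6] E. G. Birgin and J. M. Martínez, Complexity and performance of an Augmented Lagrangian algorithm, *Optimization Methods and Software* 35, pp. 885–920, 2020.

[7] E. G. Birgin, J. M. Martínez and L. F. Prudente, Augmented Lagrangians with possible infeasibility and finite termination for global nonlinear programming, *Journal of Global Optimization* 58, pp. 207–242, 2014.

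[8] A. De Marchi and P. Mehlitz, Local properties and augmented Lagrangians in fully nonconvex composite optimization, arXiv:2309.01980, 2023.

[9] M. R. Hestenes, Multiplier and gradient methods, *Journal of Optimization Theory and Applications* 4, pp. 303–320, 1969.

[10] C. Kanzow, F. Krämer, P. Mehlitz, G. Wachsmuth and F. Werner, A nonsmooth augmented Lagrangian method and its application to Poisson denoising and sparse control, preprint, University of Würzburg, 2023.

[11] C. Kanzow, D. Steck and D. Wachsmuth, An augmented Lagrangian method for optimization problems in Banach spaces, *SIAM Journal on Control and Optimization* 56, pp. 272–291, 2018.

[12] M. J. D. Powell, A method for nonlinear constraints in minimization problems, in *Optimization*, R. Fletcher (ed.), Academic Press, New York, pp. 283–298, 1969.

[13] R. T. Rockafellar, Augmented Lagrange multiplier functions and duality in nonconvex programming, *SIAM Journal on Control* 12, pp. 268–285, 1974.
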